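\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Near-Separable Nonnegative Matrix Factorization \\ in a Logarithmic Number of Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recursive algorithms for near-separable nonnegative matrix factorization, such as the successive nonnegative projection algorithm (SNPA), extract the $r$ columns of the factor $W$ one at a time and read the data $r$ times. We show that the number of passes can be made independent of $r$ and of the dimension. Let $\alpha$ be the smallest distance from a column of $W$ to the convex hull of the other columns and the origin, and let $\kappa$ be the largest column norm divided by $\alpha$. For $n$ data points and any fixed $\gamma>0$, our algorithm makes $\mathcal{O}(\log 2\kappa)$ passes and stores about $r^2n^{\gamma}$ columns. With about $r^2$ columns, it makes $\mathcal{O}(\log^2 n\log 2\kappa)$ passes. It works in any norm and for every $W$ with $\alpha>0$, whatever its rank. It tolerates noise $\epsilon$ up to a constant fraction of $\alpha$, with the optimal error $\mathcal{O}(\epsilon\kappa)$. We also prove that $\Omega(\log\kappa)$ passes are necessary, even without noise and with almost linear memory.
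\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) represents $n$ data points as nonnegative combinations of $r$ nonnegative vectors. Arora et al.~\cite{AGKM12} showed that it can be solved in polynomial time, with guarantees under noise, when these $r$ vectors occur among the data points. This is the pure-pixel model of hyperspectral unmixing and the anchor-word model of text mining. When the data are kept on disk or spread over many machines, a main cost of an algorithm is the number of times it has to go through them. This paper studies that number.

\subsection{Near-Separable NMF}

We are given a matrix
\[
\tilde M = WH+N \in\mathbb{R}^{m\times n},\qquad H=[I_r,\,H']\,\Pi .
\]
Here $\Pi$ is a permutation, the columns of $H$ are nonnegative with sum at most one, and the columns of the noise $N$ have norm at most $\epsilon$. The task is to find $r$ columns of $\tilde M$ close to the columns $w_1,\dots,w_r$ of $W$. Write $\conv_0(Z)$ for the convex hull of $Z\cup\{0\}$, and define
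\[
\alpha(W)=\min_j \dist\big(w_j,\conv_0\{w_k : k\neq j\}\big),\quad
K(W)=\max_j\|w_j\|,\quad
\kappa(W)=\frac{K(W)}{\alpha(W)} .
\]
We have $\kappa(W)\geq1$. For the $\ell_2$ norm and $W$ of full column rank, $\kappa(W)$ is at most the usual condition number. Unlike the latter, it can be finite for rank-deficient $W$.

The condition $\alpha(W)>0$ is necessary for $W$ to be identifiable~\cite{G14}. The best worst-case error one can hope for is of order $\epsilon\kappa(W)$ \cite[Section~3.1]{G13}, and such a bound is informative only for $\epsilon=\mathcal{O}(\alpha(W))$.

In a \emph{pass}, an algorithm reads the columns of $\tilde M$ once, in an order it does not control. Its memory is much smaller than $n$.

\subsection{Recursive Algorithms and Related Work}

The successive projection algorithm (SPA) repeatedly selects the column farthest from the span of those already selected. It is robust when $W$ has full column rank~\cite{GV14}; see~\cite{GV15,BG24} for pre-conditioning and for the tightness of its error bounds. Gillis~\cite{G14} replaced the span by the convex hull with the origin. The resulting successive nonnegative projection algorithm (SNPA) also handles rank-deficient matrices.

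\begin{theorem}[\cite{G14}]
In the $\ell_2$ norm, let $\beta(W)>0$ and $\kappa_\beta=K(W)/\beta(W)$. For $\epsilon\leq\mathcal{O}(\beta(W)/\kappa_\beta^3)$, the error of SNPA is $\mathcal{O}(\epsilon\kappa_\beta^3)$.
\end{theorem}

The parameter $\beta(W)\leq\alpha(W)$ measures how well the residuals of the columns of $W$ stay apart, and it can vanish when $\alpha(W)>0$. Gillis asked for fast algorithms, possibly recursive, that are robust whenever $\alpha(W)>0$. The methods we know of fall into three groups.

\emph{Sequential methods.} SPA and SNPA make $r$ passes, since each selection depends on the previous one. The greedy algorithm of~\cite{BHR19} and the vertex enumeration of~\cite{AKZ18} also find one point at a time.

\emph{Methods with large memory.} The linear programming methods of \cite{AGKM12,BRRT12,G13,GL14,M22} allow rank-deficient $W$, but solve programs with at least $n$ variables. The one-pass method of~\cite{BLRG14} is meant for $m\gg n$ and stores an $n$-by-$n$ matrix.

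\emph{Random directions.} Many random linear functions can be maximized in a single pass~\cite{DRIS13,DS17}. Their number depends on the solid angles of the normal cones at the vertices, which can be exponentially small. Bhattacharyya, Kannan and Kumar~\cite{BKK23} show that $(mr)^{\mathrm{poly}(\kappa)}$ directions suffice, for a noise level that decreases with the dimension.

Convex hulls have also been studied in the streaming literature. In the plane, there are multi-pass algorithms for exact hulls~\cite{CC07}, and Blum et al.~\cite{BBKLY18} compute an $\epsilon$-approximate hull of nearly minimum size in $\mathcal{O}(\log 1/\epsilon)$ passes. In high dimension, one pass gives a hull with distortion polynomial in the dimension~\cite{WY22}. We know of no earlier algorithm for the class $\alpha(W)>0$ that makes $o(r)$ passes with memory $n^{\gamma}\,\mathrm{poly}(m,r)$, $\gamma<1$, even when $\epsilon=0$ and $\kappa(W)$ is polynomial in $r$.

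\subsection{Contribution and Outline of the Paper}

Our contributions are as follows.
\begin{itemize}
\item We introduce the reweighted nonnegative projection algorithm (RNPA) in Section~\ref{sec:alg} and analyze it in Section~\ref{sec:rob}. It needs to know $r$, but not $\epsilon$ or $\alpha(W)$.
\begin{quote}
\textbf{Theorem~\ref{th:main}.} Let $\alpha(W)>0$ and $\epsilon\leq\alpha(W)/4096$, and let $p=\lceil\log_s n\rceil$ for an integer $2\leq s\leq n$. Then RNPA has error $\mathcal{O}(\epsilon\kappa(W))$. With high probability, it makes
\[
\mathcal{O}\big(\min\{pr,\ p^2\log 2\kappa(W)\}\big)
\]
passes and stores $r^2s^2$ vectors, up to logarithmic factors.
\end{quote}
\item We prove a lower bound for all randomized algorithms in Section~\ref{sec:low}. With memory $n^\gamma$ times a polynomial in the other parameters, the optimal number of passes is $\Theta(\log\kappa(W))$ over a wide range of $\kappa(W)$ (Corollary~\ref{cor:tight}).
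\end{itemize}
Section~\ref{sec:ext} gives two further consequences. Approximate convex hulls can be computed in logarithmically many passes in every dimension. Also, with the same memory, $\mathcal{O}(\log r)$ passes recover a full-rank $W$ from noiseless data, however ill-conditioned it is.

\subsection{Notations}

We fix an arbitrary norm $\|\cdot\|$ on $\mathbb{R}^m$, with dual norm $\|\cdot\|_*$. Distances and Lipschitz constants refer to this norm. We write $[n]=\{1,\dots,n\}$ and $\Delta=\{h\in\mathbb{R}^r : h\geq0,\ \sum_j h(j)\leq1\}$. The $i$th columns of $\tilde M$ and $H$ are $x_i$ and $h_i$. The $j$th unit vector is $e_j$ and the all-one vector is $e$. A power of two is a number $2^k$ with $k\in\mathbb{Z}$.

As in the analysis of~\cite{G14}, convex subproblems are solved exactly. For the $\ell_1$ and $\ell_\infty$ norms they are all linear programs.

\section{Reweighted Nonnegative Projection Algorithm}\label{sec:alg}

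Let $C$ be a compact convex set and $y\notin C$. By duality, there is a vector $u$ with $\|u\|_*=1$ such that the affine function $\phi(x)=u^Tx-\max_{z\in C}u^Tz$ satisfies
\begin{equation}\label{eq:sep}
\phi(y)=\dist(y,C),\qquad \phi(x)\leq\dist(x,C)\ \text{ for all } x .
\end{equation}
We call $\phi$ the \emph{separator} of $y$ from $C$, and break ties by a fixed rule. For the $\ell_2$ norm, $u$ is the normalized residual of the projection of $y$ onto $C$.

Like SNPA, our algorithm projects the data onto the convex hull of the stored columns and the origin, and looks at the largest residuals. It then uses their separators to increase the weights of promising columns, and stores a sample drawn according to these weights.

We use the following form of the net theorem.

\begin{lemma}[\cite{HW87,BEHW89}]\label{lem:net}
There is an absolute constant $c_0$ with the following property. Let $0<\mu,\eta\leq\frac12$, and draw at least $\frac{c_0}{\mu}(r\ln\frac1\mu+\ln\frac1\eta)$ independent points from a distribution on $\mathbb{R}^r$. With probability at least $1-\eta$, every open halfspace of probability larger than $\mu$ contains one of them.
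\end{lemma}

Given an integer $2\leq s\leq n$ and a failure probability $0<\eta\leq\frac12$, set $p=\lceil\log_s n\rceil$ and $L=12p+1$. For round $t$, set
\[
\eta_t=\frac{\eta}{4t^2},\quad
q_t=\Big\lceil rsL\ln\frac{r}{\eta_t}\Big\rceil,\quad
\mu_t=\frac{1}{s\,t\,q_t},\quad
b_t=\Big\lceil\frac{c_0}{\mu_t}\Big(r\ln\frac1{\mu_t}+\ln\frac1{\eta_t}\Big)\Big\rceil .
\]
The stopping test EXPOSE uses only the stored columns. It is described in Section~\ref{sec:expose}.

\renewcommand{\thealgorithm}{RNPA}
\begin{algorithm}[ht!]
\caption{Reweighted Nonnegative Projection Algorithm}
\begin{algorithmic}[1]
\REQUIRE The matrix $\tilde M$, the number $r$, and the parameters $s$ and $\eta$.
\ENSURE $r$ columns of $\tilde M$ approximating $W$ up to permutation.
\STATE Let $\mathcal{S}=\emptyset$, and $\omega_i=1$ for all $i\in[n]$.
\FOR{$t=1,2,\dots$}
\STATE\label{st:net} \emph{(One pass.)} Draw $b_t$ independent indices with probabilities proportional to $\omega$, and add them to $\mathcal{S}$. Let $Z_t=\{0\}\cup\{x_i:i\in\mathcal{S}\}$.
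\STATE\label{st:far} \emph{(One pass.)} Compute $D_t=\max_i\dist(x_i,\conv Z_t)$. If $D_t>0$, let $\delta_t$ be the power of two with $\delta_t<D_t\leq2\delta_t$, and let $\mathcal{Y}_t$ consist of $q_t$ independent uniform draws from
\[
\mathcal{F}_t=\{i : \dist(x_i,\conv Z_t)>\delta_t\}.
\]
\STATE\label{st:stop} If EXPOSE$(Z_t,D_t)$ returns functions $g_1,\dots,g_r$, use one more pass to find a column of $\tilde M$ minimizing each of them. Return these columns.
\STATE If $D_t=0$, stop. Otherwise, with $\phi_i$ the separator of $x_i$ from $\conv Z_t$, let
\[
\mathcal{U}_t=\{l\in[n] : \phi_i(x_l)>\delta_t/2\text{ for some } i\in\mathcal{Y}_t\}.
\]
\STATE Multiply $\omega_l$ by $s$ for all $l\in\mathcal{U}_t$, and add $\mathcal{Y}_t$ to $\mathcal{S}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The weights and the sets $\mathcal{F}_t$ and $\mathcal{U}_t$ are never stored. When a column is read, its weight is recomputed from the separators of the earlier rounds. Each draw is made by reservoir sampling. In step~\ref{st:far}, the reservoirs are restarted whenever a column arrives whose distance lies in a higher interval $(2^k,2^{k+1}]$ than all previous ones. Reservoirs can be merged, so on distributed data a pass amounts to one broadcast and one aggregation.

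Iterative reweighting is due to Clarkson~\cite{C93,C95}; see also~\cite{BG95}. Assadi, Karpov and Zhang~\cite{AKZ19} used it for streaming linear programming, with a large factor $s$ and implicit weights. The usual analysis shows that each round increases the weight of at least one element of an optimal solution. Here this gives $\mathcal{O}(pr)$ rounds, which is no better than SNPA. Two features remove the factor $r$.
\begin{enumerate}
\item[(i)] We use only columns whose residual is within a factor two of the largest, a relaxed form of the selection rule of SNPA. The separator of such a column $x_i$ captures columns of $W$ that carry a \emph{constant fraction of the mass of $h_i$}, however many nonzero entries $h_i$ has.
\item[(ii)] We sample these columns at random, as elements are sampled in streaming set cover~\cite{DIMV14}. The progress in (i) is then made for almost all $i\in\mathcal{F}_t$ at once. We measure it for each $i$ by the $h_i$-average of the logarithms of the weights, as in the analysis of multiplicative updates~\cite{FS99}.
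\end{enumerate}

\section{Robustness and Number of Passes of RNPA}\label{sec:rob}

In Sections~\ref{sec:key} and~\ref{sec:decay}, we show that the largest residual is halved every $\mathcal{O}(p^2)$ rounds until it reaches the noise level. This holds for any $W$. In Section~\ref{sec:expose}, we show how to isolate the columns of $W$ once the residual is a small fraction of $\alpha(W)$. Section~\ref{sec:main} combines the two parts.

\subsection{Assumptions and Definitions}

\begin{assumption}\label{ass}
We have $\tilde M=WH+N$, where $h_i\in\Delta$ and $\|x_i-Wh_i\|\leq\epsilon$ for all $i$. For each $j\in[r]$ there is an index $i_j$ with $h_{i_j}=e_j$.
\end{assumption}

No sign condition on $W$ is needed. We write $\tilde w_j=x_{i_j}$, and abbreviate $\alpha(W)$, $K(W)$ and $\kappa(W)$ to $\alpha$, $K$ and $\kappa$.

In Sections~\ref{sec:key} and~\ref{sec:decay} we skip step~\ref{st:stop}, so that the algorithm runs until $D_t=0$. The actual run is an initial part of this one. Each round with $D_t>0$ adds a new index to the nonempty set $\mathcal{S}$, so there are at most $n-1$ such rounds.

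A round is \emph{active} if $D_t>16\epsilon$, which implies $\epsilon<\delta_t/8$. Since $D_t$ is nonincreasing, the active rounds come first. In an active round, we define for every $i\in\mathcal{F}_t$, sampled or not, the separator $\phi_i$ of $x_i$ from $\conv Z_t$ and the set
\[
\mathcal{J}_{t,i}=\{j\in[r] : \phi_i(\tilde w_j)>\delta_t/2\}.
\]
An index $i\in\mathcal{F}_t$ is \emph{served} in round $t$ if $i_j\in\mathcal{U}_t$ for all $j\in\mathcal{J}_{t,i}$. In particular, all indices in $\mathcal{Y}_t$ are served.

\subsection{Key Lemmas}\label{sec:key}

\begin{lemma}\label{lem:mass}
If round $t$ is active and $i\in\mathcal{F}_t$, then $\sum_{j\in\mathcal{J}_{t,i}}h_i(j)\geq\frac16$.
\end{lemma}
\begin{proof}
Let $\rho$ be this sum and let $x'=\sum_jh_i(j)\tilde w_j$. Since $\|x_i-x'\|\leq2\epsilon$,
\[
\phi_i(x')\geq\phi_i(x_i)-2\epsilon\geq\tfrac34\delta_t .
\]
Each $\tilde w_j$ is a column of $\tilde M$, so \eqref{eq:sep} gives $\phi_i(\tilde w_j)\leq D_t\leq2\delta_t$. It also gives $\phi_i(0)\leq0$. The point $x'$ is a convex combination of the $\tilde w_j$ and the origin, and $\phi_i$ is affine. Hence
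\[
\phi_i(x')\leq2\delta_t\rho+\tfrac12\delta_t(1-\rho).
\]
The two inequalities give $\rho\geq\frac16$.
\end{proof}

\begin{lemma}\label{lem:good}
With probability at least $1-\eta$, every active round $t$ has the following two properties.
\begin{enumerate}
\item[(a)] The total weight $\sum_l\omega_l$ grows by a factor of at most $1+1/t$.
\item[(b)] At most $|\mathcal{F}_t|/(sL)$ indices of $\mathcal{F}_t$ are not served.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Condition on the earlier rounds. Apply Lemma~\ref{lem:net} to the distribution of $h_l\in\mathbb{R}^r$, where $l$ is drawn proportionally to $\omega$. With probability at least $1-\eta_t$, the sample of step~\ref{st:net} meets every open halfspace of probability larger than $\mu_t$.

Suppose that it does and that the round is active. For $i\in\mathcal{F}_t$, consider the halfspace
\[
\{h\in\mathbb{R}^r : \phi_i(Wh)>\delta_t/4\}.
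\]
It contains no $h_l$ with $x_l\in Z_t$, because then $\phi_i(Wh_l)\leq\phi_i(x_l)+\epsilon\leq\epsilon$. Its probability is therefore at most $\mu_t$. On the other hand, it contains $h_l$ whenever $\phi_i(x_l)>\delta_t/2$. It follows that $\mathcal{U}_t$ carries at most a fraction $q_t\mu_t=1/(st)$ of the total weight, which gives (a).

(b) Condition also on step~\ref{st:net}. This determines $\mathcal{F}_t$ and the sets $\mathcal{J}_{t,i}$. Call $j\in[r]$ \emph{frequent} if $j\in\mathcal{J}_{t,i}$ for at least $|\mathcal{F}_t|/(rsL)$ indices $i\in\mathcal{F}_t$. If one of these indices is drawn, then $i_j\in\mathcal{U}_t$. Thus $i_j\in\mathcal{U}_t$ for all frequent $j$, except with probability $r\exp(-q_t/(rsL))\leq\eta_t$.

When this holds, an index $i$ that is not served has an element of $\mathcal{J}_{t,i}$ that is not frequent. There are at most $r\cdot|\mathcal{F}_t|/(rsL)$ such indices.

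The total failure probability is at most $\sum_t2\eta_t<\eta$.
\end{proof}

\begin{lemma}\label{lem:budget}
On the event of Lemma~\ref{lem:good}, each $i_j$ belongs to $\mathcal{U}_t$ in at most $2p$ active rounds, and each $i\in[n]$ is served in at most $12p$ active rounds.
\end{lemma}
\begin{proof}
After $t\leq n-1$ active rounds, the total weight is at most
\[
n\prod_{\tau=1}^t\Big(1+\frac1\tau\Big)=n(t+1)\leq n^2\leq s^{2p}.
\]
If $i_j\in\mathcal{U}_t$ in $c_j$ active rounds, its weight reaches $s^{c_j}$. Hence $c_j\leq2p$.

By Lemma~\ref{lem:mass}, each round in which $i$ is served contributes at least $\frac16$ to the sum $\sum_jh_i(j)c_j$. This sum is at most $2p$, because $h_i\in\Delta$.
\end{proof}

\subsection{Geometric Decay of the Residual}\label{sec:decay}

\begin{theorem}\label{th:decay}
Let $\tilde M$ satisfy Assumption~\ref{ass}, and let $D>0$ with $D\geq16\epsilon$. With probability at least $1-\eta$, the number of rounds with $D_t>D$ is at most
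\[
\min\big\{2pr,\ 13p^2\log_2(4+4K/D)\big\}.
\]
\end{theorem}
\begin{proof}
These rounds are active. We work on the event of Lemma~\ref{lem:good}. By Lemma~\ref{lem:mass}, the sets $\mathcal{J}_{t,i}$ are nonempty, so each $\mathcal{U}_t$ contains some $i_j$. Lemma~\ref{lem:budget} then gives the bound $2pr$.

For the second bound, consider $L$ consecutive active rounds $t,\dots,t+L-1$ with the same value of $\delta_t$. The sets $Z_t$ increase, so $\mathcal{F}_t\supseteq\dots\supseteq\mathcal{F}_{t+L-1}$. An index of $\mathcal{F}_{t+L-1}$ therefore lies in all $L$ sets. Since $L>12p$, it is not served in at least one of these rounds. Lemma~\ref{lem:good}(b) yields
\[
|\mathcal{F}_{t+L-1}|\leq\sum_{\tau=t}^{t+L-1}\frac{|\mathcal{F}_\tau|}{sL}\leq\frac{|\mathcal{F}_t|}{s}.
\]
In every active round we have $1\leq|\mathcal{F}_t|<n\leq s^p$. Hence fewer than $pL\leq13p^2$ active rounds share the same value of $\delta_t$.

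Finally, if $D_t>D$, then $D/2<\delta_t<D_t\leq K+\epsilon\leq K+D$. This range contains at most $\log_2(4+4K/D)$ powers of two.
\end{proof}

\subsection{From an Approximate Hull to the Columns of $W$}\label{sec:expose}

Theorem~\ref{th:decay} gives a set of many more than $r$ columns whose hull approximates the data. From this set we now compute $r$ affine functions, each of which singles out one column of $W$. The residual only has to be small compared with $\alpha$, which is why the number of passes will not depend on $\epsilon$.

Let $Z$ consist of the origin and some columns of $\tilde M$, and let every column of $\tilde M$ be within distance $D$ of $\conv Z$. A \emph{depth function} is a function
\[
g(x)=\max_{z\in Z}u^Tz-u^Tx\quad\text{with }\|u\|_*=1 .
\]
It is affine and $1$-Lipschitz, and $\min_Zg=0$. At a scale $\theta>0$, a set $Y\subseteq Z$ is a \emph{corner} if there is $v\in\conv Z$ such that
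\[
\dist(2y-v,\conv Z)\leq3\theta\quad\text{for all }y\in Y .
\]
This says that $Y$ is close to a half-size copy of $\conv Z$ placed inside $\conv Z$. Testing it is a convex feasibility problem, and subsets of corners are corners.

The procedure below separates each point from the points that are not its neighbors. This idea comes from the robust loners of~\cite{AGKM12} and is also used in~\cite{BKK23}. Those papers define neighbors by balls. We define them by corners, which follow the shape of the polytope.

\renewcommand{\thealgorithm}{EXPOSE}
\begin{algorithm}[ht!]
\caption{Stopping test of RNPA}
\begin{algorithmic}[1]
\REQUIRE The set $Z$, the number $D$, and the number $r$.
\ENSURE Either $r$ depth functions, or failure.
\STATE Let $\theta$ be the smallest power of two with $\theta\geq D+\max_{z\in Z}\|z\|$.
\WHILE{$\theta\geq2D$}
\STATE Let $G=\emptyset$. For $z\in Z$, let $O_z=\{0\}\cup\{y\in Z:\{y,z\}\text{ is not a corner}\}$.
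\FOR{each $z\in Z$ with $z\notin\conv O_z$}
\STATE Let $u$ be the gradient of the separator of $z$ from $\conv O_z$, and let $g$ be the depth function defined by $u$.
\STATE Call $g$ \emph{accepted} if $g(0)>11\theta$ and $\{y\in Z:g(y)\leq11\theta\}$ is a corner.
\STATE If $g$ is accepted and $\min_Z(g+g')\geq5\theta$ for all $g'\in G$, add $g$ to $G$.
\ENDFOR
\STATE If $|G|=r$, return $G$. Otherwise replace $\theta$ by $\theta/2$.
\ENDWHILE
\STATE Return failure.
\end{algorithmic}
\end{algorithm}

In the next three lemmas we assume that $\alpha>0$ and $\theta\geq2\max\{D,\epsilon\}$. Let $V=\{0,w_1,\dots,w_r\}$. For each $z\in Z$, fix $h_z\in\Delta$ with $\|z-Wh_z\|\leq\epsilon\leq\theta/2$, taking $h_z=0$ for $z=0$. Every point of $\conv V$ is within $D+\epsilon\leq\theta$ of $\conv Z$. Therefore
\begin{equation}\label{eq:transfer}
\big|\min_Zg-\min_Vg\big|\leq\lambda\theta\quad\text{for every $\lambda$-Lipschitz affine function }g .
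\end{equation}

Using the separator of $w_j$ from $\conv(V\setminus\{w_j\})$, we obtain a $1$-Lipschitz affine function $\psi_j$ with $\psi_j(w_j)=0$ and $\psi_j\geq\alpha$ on $V\setminus\{w_j\}$. In particular, $\psi_j(Wh)\geq\alpha(1-h(j))$ for $h\in\Delta$. By \eqref{eq:transfer},
\begin{equation}\label{eq:psi}
\psi_j\geq-\theta\quad\text{and}\quad\psi_j+\psi_k\geq\alpha-2\theta\quad\text{on }\conv Z,\qquad j\neq k .
\end{equation}

\begin{lemma}\label{lem:corner}
Each set $Z^j=\{z\in Z:h_z(j)\geq\frac12\}$ is a corner. If $\{y,y'\}$ is a corner and $j\neq k$, then
\[
\psi_j(y)+\psi_k(y')\geq\alpha/2-5\theta .
\]
\end{lemma}
\begin{proof}
Take $v\in\conv Z$ with $\|v-w_j\|\leq\theta$. For $z\in Z^j$ we have $2h_z-e_j\in\Delta$, and
\[
2z-v=W(2h_z-e_j)+2(z-Wh_z)+(w_j-v).
\]
The first term is within $\theta$ of $\conv Z$, and the other two have norm at most $\theta$. This proves the first claim.

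Now let $v$ be a point showing that $\{y,y'\}$ is a corner. By \eqref{eq:psi}, $2\psi_j(y)-\psi_j(v)=\psi_j(2y-v)\geq-4\theta$. Likewise $2\psi_k(y')-\psi_k(v)\geq-4\theta$. Add these inequalities and use $\psi_j(v)+\psi_k(v)\geq\alpha-2\theta$.
\end{proof}

\begin{lemma}\label{lem:sound}
If EXPOSE returns $g_1,\dots,g_r$ at scale $\theta$, there is a permutation $\pi$ of $[r]$ such that, for every $l$,
\[
g_l(v)\geq g_l(w_{\pi(l)})+\theta\quad\text{for all }v\in V\setminus\{w_{\pi(l)}\}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:transfer}, $\min_Vg_l\leq\theta$. Since $g_l(0)>11\theta$, there is an index $\pi(l)$ with $g_l(w_{\pi(l)})\leq\theta$. For $l'\neq l$, we have $g_l+g_{l'}\geq5\theta$ on $Z$, hence $g_l+g_{l'}\geq3\theta$ on $V$. This gives $g_l(w_{\pi(l')})\geq2\theta$. Thus $\pi$ is injective, hence a permutation, and the inequality follows.
\end{proof}

\begin{lemma}\label{lem:complete}
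If $\theta<\alpha/64$, the set $G$ built at scale $\theta$ has exactly $r$ elements.
\end{lemma}
\begin{proof}
Say that an accepted function $g$ has \emph{type} $j$ if $g(w_j)\leq\theta$ and $g>8\theta$ on $V\setminus\{w_j\}$. Note that the lower bound of Lemma~\ref{lem:corner} now exceeds $27\theta$, and that every depth function is at least $-\theta$ on $V$.

\emph{Every accepted function has a type.} As in Lemma~\ref{lem:sound}, $g(w_j)\leq\theta$ for some $j$. Suppose that $g(w_k)\leq8\theta$ for some $k\neq j$. By \eqref{eq:transfer}, there are $y,y'\in Z$ with
\[
g(y)+\psi_j(y)\leq10\theta,\qquad g(y')+\psi_k(y')\leq10\theta .
\]
By \eqref{eq:psi}, $g(y)$ and $g(y')$ are at most $11\theta$, so $\{y,y'\}$ is a corner. Since $g\geq0$ on $Z$, we also have $\psi_j(y)+\psi_k(y')\leq20\theta$. This contradicts Lemma~\ref{lem:corner}.

\emph{Every type occurs.} Fix $j$, and use \eqref{eq:transfer} to choose $z\in Z$ with $\psi_j(z)\leq\theta$. On $Z\setminus Z^j$ we have $\psi_j\geq\alpha/2-\epsilon>31\theta$. Hence $z\in Z^j$. Since $Z^j$ is a corner and does not contain the origin, $O_z\subseteq Z\setminus Z^j$. It follows that $\dist(z,\conv O_z)>30\theta$. By \eqref{eq:sep}, the depth function $g$ computed for $z$ satisfies
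\[
g(y)\geq u^T(z-y)>30\theta\quad\text{for all }y\in O_z .
\]
In particular $g(0)>30\theta$.

Let $k\neq j$. On $O_z$ we have $g+\psi_k>29\theta$. For $y\in Z\setminus O_z$, the set $\{z,y\}$ is a corner, so $\psi_k(y)>27\theta-\psi_j(z)\geq26\theta$. Thus $g+\psi_k>26\theta$ on all of $Z$, and \eqref{eq:transfer} gives $g(w_k)>24\theta$.

For $y\in Z\setminus Z^j$, we have $h_y(j)<\frac12$, and therefore
\[
g(y)\geq g(Wh_y)-\tfrac\theta2\geq-\theta h_y(j)+24\theta\,(1-h_y(j))-\tfrac\theta2>11\theta .
\]
So $\{y\in Z:g(y)\leq11\theta\}$ is contained in the corner $Z^j$. The function $g$ is accepted, and its type can only be $j$.

\emph{One function of each type is kept.} If $g$ and $g'$ have the same type, then $\min_V(g+g')\leq2\theta$, so $\min_Z(g+g')\leq4\theta$. If their types differ, then $\min_V(g+g')>7\theta$, so $\min_Z(g+g')>5\theta$. An accepted function is therefore added to $G$ exactly when its type is new.
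\end{proof}

\subsection{Recovery for Any $W$ with $\alpha(W)>0$}\label{sec:main}

\begin{theorem}\label{th:main}
Let $\tilde M$ satisfy Assumption~\ref{ass} with $\alpha>0$ and $\epsilon\leq\alpha/4096$. For all random choices, RNPA returns columns $x_{k_1},\dots,x_{k_r}$ such that, for some permutation $\pi$ and all $l$,
\[
h_{k_l}(\pi(l))\geq1-256\,\frac{\epsilon}{\alpha}\qquad\text{and}\qquad\|x_{k_l}-w_{\pi(l)}\|\leq513\,\epsilon\kappa .
\]
With probability at least $1-\eta$, it makes at most $2T+1$ passes and stores $\mathcal{O}\big(r^2s^2p\,T^2\log^2(n/\eta)\big)$ columns and separators, where
\[
T=1+\min\big\{2pr,\ 13p^2\log_2(1028\,\kappa)\big\}.
\]
\end{theorem}
\begin{proof}
Let $\theta^*$ be the power of two with $\alpha/128\leq\theta^*<\alpha/64$. Note that $\theta^*\geq2\epsilon$. Every call of EXPOSE starts from a scale at least $\max_i\|x_i\|\geq K-\epsilon>\theta^*$. If it runs its loop at scale $\theta^*$, it returns there by Lemma~\ref{lem:complete}. Hence every scale at which the loop is run satisfies $\theta\geq\theta^*$ and $\theta\geq2\max\{D_t,\epsilon\}$. Moreover, the call succeeds whenever $D_t\leq\alpha/256$, and in particular when $D_t=0$. So RNPA always ends in step~\ref{st:stop}, and Lemma~\ref{lem:sound} applies with $\theta\geq\alpha/128$.

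Let $j=\pi(l)$, and let $x_k$ minimize $g_l$ among the columns of $\tilde M$. Then
\[
g_l(w_j)+(1-h_k(j))\,\theta-\epsilon\leq g_l(x_k)\leq g_l(\tilde w_j)\leq g_l(w_j)+\epsilon .
\]
Thus $1-h_k(j)\leq2\epsilon/\theta\leq256\epsilon/\alpha$, and
\[
\|x_k-w_j\|\leq\epsilon+2K(1-h_k(j))\leq513\,\epsilon\kappa .
\]

Theorem~\ref{th:decay} with $D=\alpha/256\geq16\epsilon$ shows that, with probability at least $1-\eta$, the algorithm ends within $T$ rounds. Each round takes two passes, and there is one final pass. Round $t$ stores at most $b_t+q_t$ columns and $q_t$ separators. Since $r,s,t\leq n$, we have
\[
q_t=\mathcal{O}\big(rsp\log(n/\eta)\big),\qquad b_t=\mathcal{O}\big(r^2s^2p\,t\log^2(n/\eta)\big).
\]
Summing over $t\leq T$ gives the bound on the memory.
\end{proof}

For $s=\lceil n^{\gamma/2}\rceil$ with $0<\gamma<1$, the number of passes is $\mathcal{O}(\gamma^{-2}\log2\kappa)$. For $s=2$, it is $\mathcal{O}(\log^2n\log2\kappa)$.

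Each round requires $n$ projections onto $\conv Z_t$, and EXPOSE solves $\mathcal{O}(|Z_t|^2\log2\kappa)$ convex programs of size polynomial in $m$ and $|Z_t|$. For $s=2$, the total work is therefore linear in $n$ up to logarithmic factors, while the number of projections per column no longer grows with $r$.

\subsection{Approximate Convex Hulls and Pre-Conditioning}\label{sec:ext}

A subset of a point set is an \emph{$\epsilon$-hull} if every point is within distance $\epsilon$ of its convex hull~\cite{BBKLY18}. Theorem~\ref{th:decay} does not involve $\alpha$, so it extends the logarithmic pass bound of~\cite{BBKLY18} from the plane to every dimension and norm. The price is a constant factor in the error, and a larger memory and output.

\begin{corollary}
Fix $0<\gamma<1$, and let $r$ and $\epsilon>0$ be given. Suppose that a set of $n$ points of diameter $\Lambda$ has an $\epsilon$-hull of size $r$. With probability at least $2/3$, a $16\epsilon$-hull can be computed in $\mathcal{O}(\log(2+\Lambda/\epsilon))$ passes, storing $r^2n^\gamma$ vectors up to logarithmic factors.
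\end{corollary}
\begin{proof}
Translate the first point to the origin, and let $W$ consist of the $r$ points of the $\epsilon$-hull. Then Assumption~\ref{ass} holds with $K\leq\Lambda$. Run RNPA without step~\ref{st:stop}, with $s=\lceil n^{\gamma/2}\rceil$, and output $Z_t$ as soon as $D_t\leq16\epsilon$. Theorem~\ref{th:decay} bounds the number of rounds, and the memory is counted as above.
\end{proof}

In the noiseless case we are free to choose the norm. Let $\kappa^*(W)$ be the infimum of $\kappa(W)$ over all norms. If $W$ has full column rank, then $\kappa^*(W)=1$: take a norm with $\|Wy\|=\|y\|_1$ for all $y$. One pass of pre-conditioning, in the spirit of~\cite{GV15}, finds a good enough norm.

\begin{corollary}\label{cor:prec}
Fix $0<\gamma<1$. Let $\tilde M$ satisfy Assumption~\ref{ass} with $\epsilon=0$ and $\alpha>0$. With probability at least $2/3$, $W$ can be recovered exactly in $\mathcal{O}(\log(2r\kappa^*(W)))$ passes, storing $r^2n^\gamma$ vectors up to logarithmic factors. If $W$ has full column rank, $\mathcal{O}(\log2r)$ passes suffice.
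\end{corollary}
\begin{proof}
In any finite set of vectors, one can find in polynomial time a linearly independent subset that represents every vector of the set with coefficients in $[-2,2]$. This is the approximate barycentric spanner of~\cite{AK08}.

Let $s=\lceil n^{\gamma/2}\rceil$ and place the columns at the leaves of an $s$-ary tree of depth $p$. At each internal node, compute a spanner of the vectors kept by its children. Each spanner has at most $r$ elements, so this takes one pass and stores $\mathcal{O}(psr)$ columns. The root gives a basis $A$ of the column space with $\|A^\dagger x_i\|_1\leq(2r)^p$ for all $i$.

For any norm, the columns of $A$ have norm at most $K(W)$. Hence $\|x\|\leq K(W)\|A^\dagger x\|_1$ on the column space. It follows that, in the $\ell_1$ norm,
\[
\alpha(A^\dagger W)\geq1/\kappa^*(W)\qquad\text{and}\qquad K(A^\dagger W)\leq(2r)^p .
\]
Apply Theorem~\ref{th:main} to $A^\dagger\tilde M$ with the $\ell_1$ norm, and recall that $p\leq\lceil2/\gamma\rceil$.
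\end{proof}

\section{Lower Bound on the Number of Passes}\label{sec:low}

We now show that the logarithm in Theorem~\ref{th:main} is necessary. The algorithms considered here may be randomized and may keep arbitrary information in memory. Their running time is not restricted.

\begin{theorem}\label{th:low}
Let $k\geq3$, let $n_0$ be large enough, and let $d=\lceil16\ln n_0\rceil$. There is a family of nonnegative matrices satisfying Assumption~\ref{ass} with $\epsilon=0$ and
\[
m=kd+2,\qquad r=4kd+1,\qquad n\leq4kdn_0,\qquad\kappa(W)\leq48\,m^2\,16^k
\]
for the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms, with the following property. An algorithm that makes fewer than $k/2$ passes, and outputs the columns of $W$ with probability at least $2/3$ on each matrix of the family, uses $\Omega(n_0/k^2)$ bits of memory. The entries of the matrices are rationals with $\mathcal{O}(k+\log d)$ bits.
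\end{theorem}

We reduce from pointer chasing~\cite{NW93}. Alice has a map $f_A:[n_0]\to[n_0]$ and Bob has a map $f_B:[n_0]\to[n_0]$. Let $f_i=f_A$ for odd $i$ and $f_i=f_B$ for even $i$. Define $a_0=1$ and $a_i=f_i(a_{i-1})$.

\begin{lemma}[\cite{MYZ24}, Cor.~1.3]\label{lem:pc}
A randomized protocol with at most $k-1$ messages, the first sent by Alice, that computes the parity of $a_k$ with error at most $1/3$ communicates $\Omega(n_0/k)$ bits.
\end{lemma}

\subsection{Construction}

Choose $c_1,\dots,c_{n_0}\in\{-1,1\}^d$ with $c_a^Tc_b\leq d/2$ for $a\neq b$. Such vectors exist, since by Hoeffding's inequality a random pair fails with probability at most $e^{-d/8}\leq n_0^{-2}$. For $\tau\in\mathbb{R}$ and $z\in\mathbb{R}^d$, let
\[
G_a(\tau,z)=6\,(\tau-c_a^Tz/d).
\]
This linear function is $6$-Lipschitz in $z$ for the $\ell_\infty$ norm. It satisfies $G_a(\tau,\tau c_a)=0$. For $b\neq a$, it satisfies $G_a(\tau,\tau c_b)=\rho_{ab}\tau$ with $3\leq\rho_{ab}\leq12$.

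We describe the data points by their polar inequalities, in the variables $v=(\tau,z_1,\dots,z_k)\in\mathbb{R}^{1+kd}$. For $i\in[k]$, $j\in[d]$, $\sigma\in\{-1,1\}$ and $a\in[n_0]$, consider
\begin{align}
\tau&\leq2\cdot16^k,\label{eq:I}\\
\sigma z_i(j)-2\tau&\leq1,\label{eq:II}\\
\sigma\big(z_i(j)-\tau\,c_{f_i(a)}(j)\big)-G_a(\tau,z_{i-1})&\leq16^i .\label{eq:III}
\end{align}
For $i=1$, we include \eqref{eq:III} only for $a=1$, and omit the term $G_a$. We call \emph{essential} the inequalities \eqref{eq:I} and \eqref{eq:II}, and the inequalities \eqref{eq:III} with $a=a_{i-1}$. There are $r=4kd+1$ essential inequalities, and at most $4kdn_0$ in total. The essential ones force $z_i$ to be close to $\tau c_{a_i}$, and this makes all the others redundant.

\begin{lemma}\label{lem:red}
The essential inequalities define a bounded set, on which all the other inequalities hold.
\end{lemma}
\begin{proof}
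From \eqref{eq:II} we get $\|z_i\|_\infty\leq2\tau+1$ and $\tau\geq-\frac12$. With \eqref{eq:I}, this proves boundedness.

Let $E_i=\|z_i-\tau c_{a_i}\|_\infty$. The essential inequalities \eqref{eq:III} give $E_1\leq16$ and $E_i\leq6E_{i-1}+16^i$. By induction, $E_i\leq2\cdot16^i$.

Now let $i\geq2$ and $a\neq a_{i-1}$. The left-hand side of \eqref{eq:III} is at most
\[
(2\tau+1+|\tau|-\rho\tau)+6E_{i-1}\quad\text{for some }\rho\in[3,12].
\]
The term in parentheses is at most $1$ for $\tau\geq0$, and at most $7$ for $-\frac12\leq\tau\leq0$. The total is at most $7+12\cdot16^{i-1}\leq16^i$.
\end{proof}

\begin{lemma}\label{lem:wit}
For each essential inequality there is a point $v$, with $\|v\|_\infty\leq4\cdot16^k$, at which its left-hand side is twice its right-hand side and all other essential inequalities hold.
\end{lemma}
\begin{proof}
Let $v(\tau)=(\tau,\tau c_{a_1},\dots,\tau c_{a_k})$. For $\tau\geq0$, the left-hand sides of \eqref{eq:II} at $v(\tau)$ are at most $-\tau$, and those of the essential inequalities \eqref{eq:III} vanish. For \eqref{eq:I}, we can thus take $v(4\cdot16^k)$.

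For \eqref{eq:II} with indices $(i,j,\sigma)$, set $z_i(j)=2\sigma$ and all other coordinates to zero. The other left-hand sides in \eqref{eq:I} and \eqref{eq:II} are at most $0$, and those in \eqref{eq:III} are at most $12$.

For \eqref{eq:III} with indices $(i,j,\sigma)$, start from $v(2\cdot16^k)$ and add $2\sigma\cdot16^i$ to $z_i(j)$. Then \eqref{eq:I} and \eqref{eq:II} still hold. The other essential left-hand sides at level $i$ are at most $0$. Those at level $i+1$ are at most $12\cdot16^i$, and the remaining levels are unchanged.
\end{proof}

Divide each inequality by its right-hand side to write it as $y^Tv\leq1$. All these vectors satisfy $\|y\|_\infty\leq2$. The data matrix has one column for each of them, namely
\[
x=\begin{pmatrix}y+2e\\1\end{pmatrix}\in[0,4]^m ,
\]
and $W$ consists of the columns of the essential inequalities.

\subsection{Proof of the Lower Bound}

\begin{proof}[Proof of Theorem~\ref{th:low}]
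\emph{Separability.} Let $Y$ be the set of essential vectors $y$. By Lemma~\ref{lem:red} and the bipolar theorem, every vector $y$ of the construction lies in $\conv_0(Y)$. Moreover $0\in\conv Y$, since otherwise the set defined by the essential inequalities would contain a ray. Thus every $y$ lies in $\conv Y$. The map $y\mapsto x$ is affine, so every column is a convex combination of the columns of $W$.

\emph{Conditioning.} Given a column $w$ of $W$, take its point $v$ from Lemma~\ref{lem:wit}, and let $u=(v,\,-1-2e^Tv)$. Then $u^Tx=y^Tv-1$ for every column $x$. Hence $u^Tw=1$, while $u^Tx\leq0$ at the other columns of $W$ and at the origin. We have $\|u\|_*\leq\|u\|_1\leq3\|v\|_1+1\leq12m\,16^k$. Therefore $\alpha(W)\geq1/(12m\,16^k)$. Since $K(W)\leq4m$, the bound on $\kappa(W)$ follows.

\emph{Reduction.} Alice can form the columns of \eqref{eq:I}, \eqref{eq:II} and the odd levels of \eqref{eq:III}. Bob can form those of the even levels. Place Alice's columns first. The players simulate an algorithm with $P$ passes and $b\geq1$ bits of memory by exchanging its memory state $2P-1$ times. Bob then holds its output.

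The columns of $W$ determine $a_k$. Indeed, for each $j\in[d]$, exactly one $y\in Y$ has the entry $16^{-k}$ in the coordinate $z_k(j)$. Its entry in the coordinate $\tau$ is $-16^{-k}(c_{a_k}(j)+6)$. So Bob can read off $c_{a_k}$, and he sends the parity of $a_k$ to Alice.

If $P<k/2$, this protocol has $2P\leq k-1$ messages and communicates at most $kb$ bits. Lemma~\ref{lem:pc} gives $b=\Omega(n_0/k^2)$.
\end{proof}

To compare the two bounds in the same model, we count memory in bits and use the $\ell_1$ norm.

\begin{corollary}\label{cor:tight}
Fix $0<\gamma<1$. Let $\bar\kappa=\bar\kappa(n)$ satisfy $\bar\kappa\geq\ln^3n$ and $\ln\bar\kappa=n^{o(1)}$. Consider rational matrices satisfying Assumption~\ref{ass} with $\kappa(W)\leq\bar\kappa$ and $\epsilon\leq\alpha(W)/4096$. Allow $n^\gamma$ bits of memory, times a polynomial in $m$, $r$, $\log n$ and the bit length of the entries. Then the optimal number of passes for achieving error $\mathcal{O}(\epsilon\kappa(W))$ with probability at least $2/3$ is $\Theta(\log\bar\kappa)$, with constants depending on $\gamma$.
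\end{corollary}
\begin{proof}
For the upper bound, run at most $T$ rounds of RNPA with $\eta=1/3$ and $s=\lceil n^{\gamma'}\rceil$, where $T$ is computed from $\bar\kappa$. All subproblems are linear programs in the stored columns. Since $T\leq1+2pr$, the workspace is polynomial in $s$ and the listed parameters. It suffices to take $\gamma'$ to be a small multiple of $\gamma$.

For the lower bound, note that the recovery must be exact when $\epsilon=0$. Apply Theorem~\ref{th:low} with $n_0=\lfloor n^{(1+\gamma)/2}\rfloor$ and the largest $k$ such that $48m^216^k\leq\bar\kappa$. Since $m^2=\mathcal{O}(k^2\bar\kappa^{2/3})$, we have $k=\Theta(\log\bar\kappa)$. Repeat the column of \eqref{eq:I} to get exactly $n$ columns. The numbers $k$, $m$, $r$ and the bit length are all $n^{o(1)}$. The allowed memory is thus $n^{\gamma+o(1)}=o(n_0/k^2)$, so at least $k/2$ passes are needed.
\end{proof}

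The matrices of Theorem~\ref{th:low} have rank at most about $r/4$, and they require $\Omega(r/\log n)$ passes. Taking $n$ to be a large fixed power of $r$ and comparing with Corollary~\ref{cor:prec}, we obtain an exponential gap for noiseless data. Full-rank matrices need $\mathcal{O}(\log r)$ passes, while the rank-deficient matrices for which SNPA was designed can need $\Omega(r/\log r)$.

\section{Conclusion and Further Research}

We have shown that near-separable NMF can be solved for every $W$ with $\alpha(W)>0$, with noise tolerance and error of optimal order, in a number of passes that is logarithmic in $\kappa(W)$. With memory $n^\gamma$, this is optimal up to a constant factor. Extracting the columns one at a time is therefore close to necessary only for exponentially ill-conditioned matrices.

These results are asymptotic. We have not optimized the constants or tested RNPA numerically, and for small $r$ we expect SNPA to be cheaper. Three questions remain open. First, when the memory is polylogarithmic in $n$, our upper and lower bounds differ by a factor $\log^2n$. Second, RNPA stores about $r^2$ columns where SNPA stores $r$, and we do not know whether this is needed. Third, we do not know whether the $\mathcal{O}(\log r)$ passes of the full-rank case can be reduced to a constant.

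\end{document}
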